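# Undecidability of Global Stability for Forced Channel Flows in Boxes of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares methods verify the global stability of a fluid flow in one periodic box at a time. This paper shows that no algorithm can remove that restriction in general. We consider three-dimensional Navier–Stokes flow between no-slip walls, with a steady body force and periodic pressure. From any one-dimensional cellular automaton with a partial rule we construct a streamwise period and a steady flow with finitely many rational coefficients. In the box of spanwise period $2\pi L$, this flow is globally stable, against all Leray–Hopf solutions, exactly when every configuration of the automaton on a ring of $L$ sites dies.

It is therefore undecidable whether a given flow of this kind is globally stable for every $L$. No sound class of mechanically checkable certificates covers all the flows that are, and the width of the narrowest unstable box has no computable bound. The flows are exponentially stable to small perturbations, uniformly in $L$, and their stability properties survive small changes of the flow. They are specially designed and have a short streamwise period. We make no claim about a single fixed box or about the classical shear flows.

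## 1. Background and problem statement

In this paper we ask whether computation can settle the global stability of a steady flow in a wide channel. The energy method [1, 2] gives conservative answers, but they can hold for all spatial periods at once. Goulart and Chernyshenko [3] proposed a sharper method, in which a Lyapunov functional of finitely many mode amplitudes and the remaining energy is found by sum-of-squares (SOS) optimization. It has since improved on the energy method for two-dimensional Couette and Poiseuille flow [4, 5, 6].

Each of those computations treats one box, and the number of modes needed grows with the box [4]. One would like a general procedure that has the accuracy of the SOS method and covers all box sizes. We show that there is none, even when only one period varies.

Let $1/\varepsilon$ and $L$ be positive integers, and let
$$\Omega_L=(\mathbb R/2\pi\varepsilon\mathbb Z)\times(0,1)\times(\mathbb R/2\pi L\mathbb Z),$$
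with streamwise, wall-normal and spanwise coordinates $(x,y,z)$. We consider
$$\partial_tw+w\cdot\nabla w=-\nabla p+\Delta w+f,\qquad \nabla\cdot w=0,\qquad w|_{y=0,1}=0, \tag{1}$$
with $w$ and $p$ periodic. The viscosity is scaled to one, so the Reynolds number is contained in the size of the flow.

A *rational flow* is a pair $(\varepsilon,U)$ in which $U$ is solenoidal, vanishes on the walls, and is a polynomial with rational coefficients in $y$, $\cos(x/\varepsilon)$, $\sin(x/\varepsilon)$, $\cos z$ and $\sin z$. With the force $f=U\cdot\nabla U-\Delta U$, it is a steady solution of (1) for every $L$.

By a *solution* we mean a Leray–Hopf solution, satisfying the energy inequality from time zero and from almost every later time. We write $\|\cdot\|$ for the $L^2(\Omega_L)$ norm. The flow is *globally stable in $\Omega_L$* if it is Lyapunov stable in this norm and every solution satisfies $\|w(t)-U\|\to0$.

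### 1.1 Cellular automata and the main result

A *rule* is a finite set $S$ with a partially defined operation $s\circ s'\in S$. It maps a configuration $(s_n)_{n\in\mathbb Z/L}$ to $(s_n\circ s_{n+1})_{n\in\mathbb Z/L}$. The configuration dies if one of these products is undefined. The rule is *mortal on $L$ sites* if every configuration dies after finitely many steps.

**Theorem 1.** *There is an algorithm that assigns to each rule a rational flow $(\varepsilon,U)$ with the following properties.*

1. *There are $c,C>0$, independent of $L$, such that $\|w(t)-U\|\le Ce^{-ct}\|w(0)-U\|$ whenever $\|w(0)-U\|\le c$.*
2. *For every $L$, the flow is globally stable in $\Omega_L$ if and only if the rule is mortal on $L$ sites.*

*Both properties also hold, with the corresponding force, for every smooth solenoidal field that has the periods of $U$, vanishes on the walls, and is within $\varepsilon^3$ of $U$ in the supremum norm.*

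**Corollary 2.** *Call a rational flow stable at all widths if it is globally stable in $\Omega_L$ for every $L$.*

1. *No algorithm decides whether a given rational flow is stable at all widths.*
2. *Every sound system of finite, algorithmically checkable certificates for this property fails on some rational flow that has it.*
3. *Among the rational flows that lack the property, the least $L$ at which global stability fails is not bounded by any computable function of the flow.*

*Proof.* A set of Wang tiles is NW-deterministic if a tile is determined by its west and north neighbours [8]. Mazoyer and Rapaport [7] proved that it is undecidable whether such a set tiles the plane periodically. Let $s\circ s'$ be the tile that fits to the east of $s$ and to the south of $s'$, if there is one. Successive diagonals of a tiling evolve by this rule, and a periodic configuration that never dies is eventually periodic in time. So a periodic tiling exists exactly when the rule fails to be mortal for some $L$. Theorem 1 now gives the first claim.

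Mortality is decidable for each $L$, which gives the third claim. It also shows that the rules that are not mortal for some $L$ can be enumerated. A complete system of certificates would enumerate the other rules, and the tiling problem would be decidable. ∎

The second claim applies in particular to SOS certificates with rational data, whatever the degree or form of the Lyapunov functional.

### 1.2 Earlier work and outline

Undecidable particle trajectories are known for steady Euler flows [9] and steady Navier–Stokes flows [10] on manifolds with adapted metrics. Recent preprints [11] encode a computation in one forced solution in flat space, and detect it through a particle or through the velocity field. These results concern a single specially constructed velocity field. Global stability concerns all initial data, so the main task here is to show that the fluid has no persistent motion other than the intended one.

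Korda [12] has recently proved that stability is undecidable for general polynomial vector fields. Our result concerns the Navier–Stokes nonlinearity and holds on open sets of flows. It is closer in spirit to the undecidability of the spectral gap in large quantum systems [13].

The construction borrows several ideas. A forced small-scale wave exerts a Reynolds stress that depends on the mean velocity, as in the anisotropic kinetic alpha effect [14]. That stress drives streamwise rolls, and the rolls generate streaks, as in the self-sustaining process [15]. Prescribed dynamics were realized on invariant manifolds of a convection model in [16], and recurrent networks were used to approximate differential equations in [17]. From [3] we take the device of treating the fluid as a simpler system with bounded uncertain terms.

Section 2 turns a rule into a network of saturating elements. Section 3 realizes the network in a roll–streak model. Section 4 shows that every solution of (1) obeys that model, with errors that do not grow with $L$. Section 5 completes the proof, and the appendices contain the supporting estimates.

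## 2. Finite Dimensional Lattice Models

Throughout, $\operatorname{clip}(t)=\min(1,\max(0,t))$. In this section vectors are measured in the maximum norm. Consider the system
$$\dot a_n=-\nu a_n+F(a_n,a_{n+1},Q)+e_n(t),\qquad a_n\in\mathbb R^d,\quad n\in\mathbb Z/L, \tag{2}$$
where $Q$ is the average over $n$ of the first component of $a_n$. A *$\gamma$-solution* is a solution on a half-line with $|e_n|\le\gamma$. The variable $Q$ will be realized by the spanwise flow rate, which is free to vary because the pressure is periodic. It lets all the sites share a clock.

### 2.1 A lattice model for the automaton

**Lemma 3.** *For each rule there are $\nu,\gamma>0$ and a bounded continuous $F$ with $F(0)=0$ such that the following hold for every $L$.*

1. *If the rule is mortal on $L$ sites, then along every $\gamma$-solution $F(a_n,a_{n+1},Q)=0$ for all $n$ and all large $t$.*
2. *Otherwise there is a state $a^0$ with $|a^0|\le1$ such that no $\gamma$-solution starting within $\gamma$ of $a^0$ tends to zero.*

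*Proof.* Let $a_n=(P_n,c_n,X_n,Y_n)$, with two scalars and two registers $X_n,Y_n\in\mathbb R^S$. Write $\mathbf e_s$ for the unit vectors of $\mathbb R^S$. Choose piecewise linear functions with values in $[0,1]$ as follows:

- $\omega_0=1$ on $[-\frac14,\frac14]$, and $\omega_0=0$ outside $(-\frac12,\frac12)$.
- $\omega_1=0$ on $(-\infty,\frac12]$, and $\omega_1=1$ on $[\frac34,\infty)$.
- $\psi_s(X)=1$ if $|X-\mathbf e_s|\le\frac18$, and $\psi_s(X)=0$ if $|X-\mathbf e_s|\ge\frac14$.
- $l_n=1$ if $|(X_n,Y_n)|\ge\frac12$, and $l_n=0$ if $|(X_n,Y_n)|\le\frac14$.

Put $D=\operatorname{sign}(Q)(|Q|-\nu)_+$, with positive and negative parts $D_\pm\ge0$. Put $\Phi(X,X')=\sum\psi_s(X)\psi_{s'}(X')\mathbf e_{s\circ s'}$, where the sum is over the defined products. Omitting the errors, the system is
$$\begin{aligned}
\dot P_n&=-\nu P_n+l_n\,[-c_n+(1-c_n^2-Q^2)Q],\\
\dot c_n&=-\nu c_n+D,\\
\dot X_n&=-\nu X_n-100D_+\,\omega_0(c_n)X_n+100\,\omega_1(c_n)\,[\Phi(Y_n,Y_{n+1})-X_n],\\
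\dot Y_n&=-\nu Y_n-100D_-\,\omega_0(c_n)Y_n+100\,\omega_1(-c_n)\,[\Phi(X_n,X_{n+1})-Y_n].
\end{aligned}$$
To make $F$ bounded, we truncate each of its arguments to $[-2,2]$. We take $\nu$ small and then $\gamma\ll\nu^3$.

After a transient the registers lie in $[-2,2]^S$, and each $c_n$ is within $3\gamma/\nu$ of the average $c$. We may then replace $c_n$ by $c$, at the cost of errors $O(\gamma/\nu)$. Because of the damping $\nu$, these errors change a register by only $O(\gamma/\nu^2)$ over any length of time.

*Mortal case.* An $X$-epoch starts when $c$ first reaches $\frac12$ after a visit to $-\frac12$. It ends when $c$ next reaches $-\frac12$, and a $Y$-epoch then starts. If there are only finitely many epochs, then one register is eventually never written. It decays, and so does the other.

Suppose there are infinitely many epochs. Before an $X$-epoch starts, $c$ crosses $[\frac18,\frac14]$ upwards while $\omega_1(c)=0$. On that interval $\dot c\le D_+$, so $\int D_+\omega_0\,dt\ge\frac18$. Hence $|X_n|\le\frac1{100}$ when the epoch starts.

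Give site $n$ the label $s_n$ if, at that time, component $s_n$ of $Y_n$ exceeds $\frac12$ and is strictly the largest. During the epoch $Y_n$ equals its initial value times a scalar in $(0,1]$, up to $O(\gamma/\nu^2)$. So $\psi_s(Y_n)>0$ is possible only for $s=s_n$. Every component of $X_n$ other than $s_n\circ s_{n+1}$ therefore stays below $\frac12$. The same argument applies to $Y$-epochs.

Thus a site is labelled in the next epoch only if $s_n$, $s_{n+1}$ and $s_n\circ s_{n+1}$ are all defined, and its label is then $s_n\circ s_{n+1}$. An unlabelled site leaves the whole ring unlabelled within $L$ epochs. By mortality all labels eventually disappear, and both registers decay.

In either case $l_n=0$ eventually. Later $|Q|<\nu$, and later still $|c_n|<\frac12$. From then on $F=0$.

*Remaining case.* Take a configuration $(s_n)$ that never dies, and let $a_n^0=(1,0,0,\mathbf e_{s_n})$. While every $l_n=1$, the pair $(c,Q)$ solves an $O(\nu)$ perturbation of
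$$\dot c=Q,\qquad \dot Q=-c+(1-c^2-Q^2)Q .$$
It therefore stays near the attracting cycle $(\sin t,\cos t)$.

Consider the half-turn in which $c$ rises from $-\frac12$ and falls back to $\frac12$. The register $Y_n$ changes by only $O(\nu)$. Since $c\ge\frac34$ for more than unit time, $X_n$ is brought within $\frac1{100}$ of $\mathbf e_{s_n\circ s_{n+1}}$. In the next half-turn the registers exchange roles. By induction $l_n=1$ for all time. ∎

### 2.2 Conversion to a network

A *network* has nodes $j=(i,n)$, with $1\le i\le n_0$ and $n\in\mathbb Z/L$. It has weights $A_{jl}$ of finite range, weights $\bar A_j$ and thresholds $\kappa_j>0$. All of these are invariant under shifts of $n$ and independent of $L$. The states are $b_j\in[0,1]$, and $Q$ is the average over $n$ of $b_{(1,n)}-b_{(2,n)}$.

An *$\eta$-solution* with input $I$ is a Lipschitz function $b$ satisfying
$$\dot b_j=\lambda_jH_j,\qquad \big|H_j-[(Ab)_j+\bar A_jQ-\kappa_j+I_j]\big|\le\eta,\qquad 0\le\lambda_j\le1. \tag{3}$$
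Here we require $\lambda_j=1$ unless either $b_j\le\eta$ and $H_j<0$, or $b_j\ge1-\eta$ and $H_j>0$.

The solution is *quiet* if $(Ab)_j+\bar A_jQ\le\kappa_j/2$ for all $j$ and all large $t$. An input is *$K$-admissible* if $|I|,|\dot I|\le K$ and $I$ vanishes at $t=0$ and for large $t$.

**Lemma 4.** *For each rule there are a network, $K$ and $0<\eta\le\min\kappa_j/4$ such that the following hold for every $L$.*

1. *If the rule is mortal on $L$ sites, then every $\eta$-solution with $I=0$ is quiet.*
2. *Otherwise there is a $K$-admissible input for which no $\eta$-solution with $b(0)=0$ tends to zero.*

*Proof.* Rescale (2) so that $\nu=1$, $|F|\le\frac14$ and $|a^0|\le\frac14$. Let $\kappa_0=\min(\gamma,1)/20$.

The functions $\operatorname{clip}(\omega\cdot\xi-\kappa)$ with $\kappa>0$ span a dense subspace of the continuous functions on $[-1,1]^{2d+1}$ that vanish at the origin. Indeed, they approximate each positive power of a linear form, and those powers span the polynomials without constant term. So we can approximate the positive and negative parts $F^\pm$ within $\kappa_0/4$ by finite sums
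$$\sum_l c_l^\pm\operatorname{clip}(u_l),\qquad u_l=\omega_l\cdot(a_n,a_{n+1},Q)-\kappa_l',\quad\kappa_l'>0 .$$

At each site we use slow nodes $b^\pm\in[0,1]^d$, with $a_n=b^+-b^-$, and fast nodes $h_l$. The brackets in (3) for these nodes are
$$\sum_lc_l^\pm h_l-\kappa_0-b^\pm+I^\pm\qquad\text{and}\qquad k(u_l-h_l).$$
The first components of $b^\pm$ are nodes 1 and 2. The input $I^\pm$ is either zero or $(a^0)^\pm$ times a nonnegative pulse of unit integral and duration much less than $\gamma$. This fixes $K$.

The $u_l$ have Lipschitz constants independent of $k$. Hence $|h_l-\operatorname{clip}(u_l)|\le2\eta+O(1/k)$ after a transient, and at all times if $b(0)=0$. Take $k$ large and then $\eta$ small, so that $\sum c_l^\pm h_l$ is within $\kappa_0/2$ of $F^\pm$.

The upper constraint is never active for a slow node. When the lower one is active, $H_j\ge-2\kappa_0$. So $\dot b^\pm$ is within $2\kappa_0$ of $F^\pm-b^\pm+I^\pm$, and $a$ is a $\gamma$-solution once the input has ended. If $b(0)=0$, the pulse brings $a$ within $\gamma$ of $a^0$. This proves the second claim.

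In the mortal case $F=0$ eventually, so $H_j\le-\kappa_0/4$ at the slow nodes. These nodes fall to $\eta$ or below and stay there. For small $\eta$ we then have $u_l\le-\kappa_l'/2$, and the fast nodes do the same. Once every $b_j\le\eta$, the solution is quiet. ∎

## 3. A Roll–Streak Model

We now work in the cross-plane, with position $\mathbf r=(y,z)$. Let $\mathsf T=e_y\otimes e_z+e_z\otimes e_y$. Given a background streak $\Theta(\mathbf r)$ and a scalar stress $m(\mathbf r,t)$, consider
$$\partial_tv-\Delta v+\nabla p=\operatorname{div}(m\mathsf T),\quad\nabla\cdot v=0,\qquad \partial_t\theta-\Delta\theta=-v\cdot\nabla\Theta+\sigma. \tag{4}$$
The initial and wall values are zero, and all fields, including $p$, are $2\pi L$-periodic in $z$.

Assign to node $j=(i,n)$ a point $p_j=p_i+(0,2\pi n)$. The points are distinct, and lie at height $\frac58$ for $i=1$, $\frac38$ for $i=2$, and $\frac12$ otherwise. Let $D_j$ be the disc of radius $\varrho$ about $p_j$. Let $B_j$ be a bump of unit mass in $D_j$ with a smooth square root.

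The streak $\Theta$ will be smooth, $2\pi$-periodic in $z$ and zero near the walls. It will equal a positive constant $\Theta_0$ near the discs. The model is closed by the uncertain feedback
$$m=\rho\sum_jB_j,\qquad 0\le\rho\le1,\qquad \rho=\operatorname{clip}(\theta-\mu\kappa_j)+e\ \ \text{on }D_j. \tag{5}$$

We use the following linear estimates, proved in Appendix A. Let $\|\cdot\|_{\rm ul}$ be the supremum of the $L^8$ norms over boxes of unit length in $t$ and $z$. In three dimensions we regard fields as $2\pi$-periodic in $x$. For the Stokes and heat equations with zero initial and wall values,
$$\partial_tq-\Delta q+\nabla p=\operatorname{div}G,\ \ \nabla\cdot q=0\quad\Longrightarrow\quad\|q\|_\infty+\|\nabla q\|_{\rm ul}\le C\|G\|_{\rm ul}, \tag{6}$$
$$\partial_t\theta-\Delta\theta=g\quad\Longrightarrow\quad\|\theta\|_{C^{1/2}}+\|\nabla\theta\|_\infty+\|\nabla^2\theta\|_{\rm ul}\le C\|g\|_{\rm ul}. \tag{7}$$
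The second estimate is two-dimensional, and its Hölder norm is taken in space and time. The constants are absolute, and the influence of earlier forcing decays exponentially in time. A bounded force can be put in divergence form by integrating in $y$.

**Lemma 5.** *Given a network, $K$ and $0<\eta\le\min\kappa_j/4$, there are $\Theta,\varrho,\mu,\eta',K'$ with the following property for every $L$. Each $K$-admissible input determines a source $\sigma$ with $|\sigma|\le K'$. This source vanishes for large $t$, and is zero if $I=0$. Each solution of (4)–(5) with $(|e|-\eta')_+\in L^2$ in space and time determines a function $b$ such that:*

1. *$b$ is an $\eta$-solution for large times. If $|e|\le\eta'$ everywhere, it is an $\eta$-solution for all times, and $b(0)=0$.*
2. *If $b$ is quiet, then $\theta\le\mu\kappa_j/2$ on $D_j$ for all $j$ and all large $t$.*
3. *If $\rho(t)\to0$ in $L^2$, then $b\to0$.*

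The proof occupies the rest of this section.

### 3.1 Point stresses

Let $\Gamma$ be the heat kernel of the plane, and let $\nabla^\perp=(-\partial_z,\partial_y)$. In the whole plane, an impulsive point stress at the origin generates the vorticity $(\partial_y^2-\partial_z^2)\Gamma$. Its velocity is $\nabla^\perp\psi$, where
$$\psi=-(y^2-z^2)\Psi,\qquad\Psi(\mathbf r,t)=\int_t^\infty\frac{\Gamma(\mathbf r,t')}{4t'^2}\,dt'. \tag{8}$$
On an annulus, $\psi$ and its space derivatives are $O((1+t)^{-2})$.

Suppose that $m=\sum m_j(t)$, where $m_j(t)$ is a measure on $D_j$ of total variation at most one. Take fixed cutoffs $\chi_j$ with disjoint supports, equal to one near $p_j$, and write
$$v=\nabla^\perp\sum_j\chi_j\,(\psi*m_j)+v_{\rm reg}.$$
Cut off the free-space pressure in the same way. Then $v_{\rm reg}$ solves the Stokes equations with a force supported where $\nabla\chi_j\ne0$. This force and its space derivatives are bounded. So $v_{\rm reg}$ is bounded by (6), and $\nabla v_{\rm reg}$ is bounded near $p_j$ by interior estimates for the vorticity equation.

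It follows that $v$ is bounded on $\operatorname{supp}\nabla\Theta$, uniformly for small $\varrho$. The same decomposition shows that moving the mass of each $m_j$ to $p_j$ changes $v$ there by $O(\varrho)$. By (7), $\theta$ is Lipschitz in space, uniformly in $\varrho$.

For bounded signals $u_l(t)$, let $(\mathcal K_\Theta u)_j$ be the value at $p_j$ of the streak generated by $m=\sum u_l\delta_{p_l}$ and $\sigma=0$. The operator $\mathcal K_\Theta$ is linear in $\Theta$ and commutes with time shifts. It maps bounded signals to Hölder continuous ones.

### 3.2 Prescribing the weights

In the infinite strip, let $\phi_j$ be the Dirichlet Green function with pole $p_j$. Let $V_l$ be the steady Stokes flow of zero flux generated by the stress $\delta_{p_l}\mathsf T$. Both decay exponentially in $z$. With $\mathbf r$ measured from the pole, integration of (8) in time gives
$$V_l=-\frac{yz}{\pi}\frac{\mathbf r}{|\mathbf r|^4}+\text{smooth},\qquad\text{while}\qquad\nabla\phi_l=-\frac{\mathbf r}{2\pi|\mathbf r|^2}+\text{smooth}.$$
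The stream function of $V_l$ is bounded and decays exponentially.

For constant, $L$-periodic signals $b_l$, the steady flow with periodic pressure is $\sum b_lV_l+QV_0$. Here $V_0$ is a nonzero multiple of $y(1-y)e_z$. To see this, average the spanwise equation in $z$. A stress at height $y_l$ then contributes a flow rate proportional to $y_l-\frac12$, so only nodes 1 and 2 contribute, with opposite signs. The steady streak at $p_j$ is therefore $(Mb)_j+\bar M_jQ$, where
$$M_{jl}=\int\Theta\,V_l\cdot\nabla\phi_j,\qquad\bar M_j=\int\Theta\,V_0\cdot\nabla\phi_j .$$

Let $\Theta$ range over smooth periodic functions that vanish near the walls and near the points, and let $j$ range over one site. We claim that the pairs $(M,\bar M)$ are dense in $\ell^1\times\mathbb R^{n_0}$.

If not, the Hahn–Banach theorem gives bounded shift-invariant coefficients, not all zero, such that
$$\sum_{j,l}c_{jl}V_l\cdot\nabla\phi_j+\sum_jc_jV_0\cdot\nabla\phi_j=0$$
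away from the points. Near $p_l$ the function $g=\sum_jc_{jl}\phi_j+(c_{ll}/2\pi)\log|\mathbf r|$ is harmonic. Multiplying the identity by $|\mathbf r|^4$ shows that
$$yz\,(\mathbf r\cdot\nabla g-c_{ll}/2\pi)$$
is $|\mathbf r|^2$ times a smooth function. Each homogeneous Taylor term of $\mathbf r\cdot\nabla g-c_{ll}/2\pi$ is then harmonic and divisible by $|\mathbf r|^2$, and so vanishes. Thus $c_{ll}=0$, and $\sum_jc_{jl}\phi_j$ is constant near $p_l$. It is constant throughout the strip by unique continuation, and its poles give $c_{jl}=0$ for all $j$. Finally $\sum c_j\partial_z\phi_j=0$, so $c_j=0$. This proves the claim.

Choose $\Theta_{\rm far}$ for which $(M,\bar M)$ is within $\eta/4$ of $(A,\bar A)$, and write $\mathcal K=\mathcal K_{\Theta_{\rm far}}$. For Lipschitz signals with $b(0)=0$, subtract the instantaneous steady solution from the solution of (4). The difference is forced by terms proportional to $\dot b$, so (6) and (7) give
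$$|\mathcal Kb-Ab-\bar AQ|\le\eta/4+C\sup|\dot b|. \tag{9}$$
The same bound holds with upper limits as $t\to\infty$ on both sides.

### 3.3 Slowing the nodes down

The couplings in (9) are correct only for slow signals. We make each node slow by adding a small streak around it. Put $\Theta_1(\mathbf r)=yz\,h_0(|\mathbf r|)$, where $h_0\ge0$ is a bump in $(1,2)$, and let
$$\Theta_s=\sum_j\Theta_1\big((\mathbf r-p_j)/s\big).$$

By (8), $\nabla\Gamma(\mathbf r,t)\cdot\nabla^\perp\psi(\mathbf r,t')=2yz\,\Psi(\mathbf r,t')\Gamma(\mathbf r,t)/t$. Hence
$$g_1(t)=\int_0^t\!\!\int\Theta_1\,\nabla\Gamma(\mathbf r,t-t')\cdot\nabla^\perp\psi(\mathbf r,t')\,d\mathbf r\,dt'$$
is positive. It is comparable to $t^{-2}$ for $t\ge1$, because both factors are. Normalize $h_0$ so that $\int g_1=1$, and put $g_s(t)=s^{-2}g_1(t/s^2)$. We claim that
$$(\mathcal K_{\Theta_s}u)_j=g_s*u_j+O(s^2)\qquad\text{for }|u|\le1. \tag{10}$$

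The left side is the space-time integral of $\Theta_s\,v\cdot\nabla\Gamma_j$, where $\Gamma_j$ is the Dirichlet heat kernel of the strip. On the annulus about $p_l$, split $v$ into its free-space part and $v_{\rm reg}$. Split $\Gamma_j$ into the free-space kernel, present only if $l=j$, and a regular part. The first two derivatives of the regular part are integrable in time and summable over $l$.

The product of the two free-space parts gives $g_s*u_j$. The product of the two regular parts contributes $O(s^2)$, the area of the annulus. In each mixed product, the free-space factor is odd about $p_l$ and has size $O(1/s)$ after integration in time. Since $\Theta_1$ is even, the value of the regular factor at $p_l$ contributes nothing. What remains is $O(s^{-1}\cdot s\cdot s^2)$. This proves (10).

Let $g$ be $g_s$ restricted to $[0,1]$ and normalized to unit mass. Then (10) also holds with $g$. The mean $\bar t$ of $g$ is comparable to $s^2|\log s|$. This logarithm makes the inertia of a node dominate the error in (10).

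The function $\tilde g(t)=\bar t^{-1}\int_t^1g$ is a probability density on $[0,1]$, with mean $O(1/|\log s|)$. The tail bounds on $g_1$ give
$$\tilde g\le\bar t^{-1}\big(\mathbf 1_{[0,s^2]}+Cg\big). \tag{11}$$

### 3.4 Recovering the network

Let $\zeta(y)$ be a cutoff that equals one on $[\frac14,\frac34]$ and vanishes near the walls. Set
$$\mu=\bar t/\tau,\qquad\Theta=\Theta_s+\mu\Theta_{\rm far}+s^2\zeta,\qquad\sigma=(\partial_t-\Delta)\sum_j\mu I_j(t/\tau)\chi_j .$$
We choose $\tau$ large, and then $s$, $\varrho$ and $\eta'$ small, in that order. Note that $s^2/\mu\to0$ as $s\to0$.

Define $u_j=\operatorname{clip}(\theta(p_j,t)-\mu\kappa_j)$, extended by zero to negative times, and put $b_j=\tilde g*u_j$. On $D_j$ we have $\rho=u_j+O(\varrho)+e$. Since $|e|\le1$, the norm $\|(|e|-\eta')_+\|_{\rm ul}$ taken over $t\ge t_0$ tends to zero as $t_0\to\infty$. Section 3.1 and (10) therefore give
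$$\theta(p_j,t)=g*u_j+\mu\big[(\mathcal Ku)_j+I_j+\epsilon_j\big],\qquad|\epsilon_j|\le\eta/4. \tag{12}$$
This holds for large $t$, and for all $t$ if $|e|\le\eta'$.

Put $H_j=(\mathcal Ku)_j+I_j+\epsilon_j-\kappa_j$. It is bounded independently of $\tau$ and $s$, and $u_j=\operatorname{clip}(g*u_j+\mu H_j)$. Because $0\le g*u_j\le1$,
$$\tau\frac{db_j}{dt}=\frac{u_j-g*u_j}{\mu}=\lambda_jH_j,\qquad0\le\lambda_j\le1 .$$
If $\lambda_j<1$ and $H_j<0$, then $g*u_j\le C\mu$. In that case (11) gives $b_j\le s^2/\bar t+C/\tau\le\eta$. The upper constraint is treated in the same way, using $1-u_j$.

Next, $\mathcal Kb=\tilde g*\mathcal Ku$ and $\mathcal Ku$ is Hölder continuous, so $|\mathcal Ku-\mathcal Kb|\le\eta/4$ for small $s$. Also $|db/dt|\le C/\tau$. Now (9) shows that $b$ satisfies (3) in the time variable $t/\tau$. This is the first claim of Lemma 5.

If $b$ is quiet, then eventually $u_j\le(g*u_j-\mu\kappa_j/4)_+$. So $u$ vanishes after a finite time, and (12) with the Lipschitz bound on $\theta$ gives the second claim. If $\rho(t)\to0$, then $\theta\to0$ uniformly by (6) and (7). Hence $u$ and $b$ eventually vanish, which is the third claim. ∎

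## 4. The Navier–Stokes System

**Proposition 6.** *Fix $\Theta,B_j,\mu,\kappa_j,K'$ as in Section 3, and $0<\eta'\le\min\mu\kappa_j/2$. There is a rational flow $(\varepsilon,U)$ that has property 1 of Theorem 1 and the following further property, for every $L$.*

*Let $\sigma(\mathbf r,t)$ satisfy $|\sigma|\le K'$ and vanish for large $t$. Let $w$ solve (1) with a certain fixed multiple of $\sigma e_x$ added to the force. Then $w$ determines a solution of (4)–(5) such that:*

1. *$\|(|e|-\eta')_+\|_{L^2}\le C\|w(0)-U\|$, with $C$ independent of $L$.*
2. *If $w(t)\to U$ in $L^2$, then $\rho(t)\to0$ in $L^2$.*
3. *If $\sigma=0$ and $\theta\le\mu\kappa_j/2$ on $D_j$ for all $j$ and all large $t$, then $w(t)\to U$ in $L^2$.*

*The same holds for the nearby fields described in Theorem 1.*

Below, an overbar denotes the average in $x$, a prime the remainder, and $\perp$ the cross-plane part. The operator $\partial_x^{-1}$ acts on functions of zero average, and takes values among them. We write $\|\cdot\|_2$ for the space-time $L^2$ norm, with the average taken in $x$.

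### 4.1 The steady flow

We choose $\delta$, then $\eta_1\le\delta$, and then $\varepsilon$, each sufficiently small. Put
$$h=|\log\varepsilon|^{-4},\qquad R=|\log\varepsilon|^2,\qquad\Lambda=h/\varepsilon,\qquad\lambda=(1+\|\Delta\Theta\|_\infty)^{-1},$$
$$\rho_j(\xi)=\operatorname{clip}\big((|\xi|-\Theta_0)/\delta-\mu\kappa_j\big).$$

Polynomials approximate every bounded continuous function on $\mathbb R$ in the supremum norm with weight $e^{-\lambda|\xi|/4}$. This is a case of Bernstein's approximation problem [18]. Indeed, a measure annihilating the weighted polynomials gives a Fourier transform that is analytic in a strip and vanishes to infinite order at zero.

Apply this to the even function $\delta\rho_j(\xi)/(\xi^2-\Theta_0^2)$, which is bounded and continuous. We obtain even polynomials $P_j$, of degree less than some $2d$, with
$$|P_j(\xi)-\delta\rho_j(\xi)|\le\eta_1|\xi-\Theta_0|\,e^{\lambda|\xi|/2}. \tag{13}$$
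Expand in partial fractions:
$$\frac{-P_j(\xi)}{\prod_{k=1}^d(1+h^2\xi^2/k^2)}=\sum_{k=1}^d\frac{c_{jk}}{k^2+h^2\xi^2},\qquad c_{jk}=O(h^{-2d}). \tag{14}$$

Let $e_\pm=(e_y\pm e_z)/\sqrt2$, and define the cross-plane wave
$$\mathcal W(\xi)=\operatorname{Re}\sum_{k=1}^d\frac{g_ke^{ikx/\varepsilon}}{k+ih\xi},\qquad g_k=2\sum_j\sqrt{|c_{jk}|B_j}\;e_{\operatorname{sign}c_{jk}} .$$
It has two essential properties. First, $(\Lambda\xi\partial_x-\partial_x^2)\mathcal W(\xi)$ does not depend on $\xi$. So a single force produces $\mathcal W(\xi)$ as the leading response to any streamwise velocity $\Lambda\xi$. Second, since $2e_\pm\otimes e_\pm=\mathrm{Id}_\perp\pm\mathsf T$,
$$\overline{\mathcal W(\xi)\otimes\mathcal W(\xi)}=\sum_jB_j\sum_k\frac{c_{jk}\mathsf T+|c_{jk}|\mathrm{Id}_\perp}{k^2+h^2\xi^2}. \tag{15}$$
The isotropic part contributes only to the pressure.

For a cross-plane field $Z$ with $\bar Z=0$, let $\mathcal SZ=Z-e_x\partial_x^{-1}\nabla_\perp\cdot Z$, which is solenoidal. Put
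$$Z^\circ=\mathcal W(\Theta),\qquad U_0=\Lambda\Theta e_x+\mathcal SZ^\circ .$$
Let $U$ be any smooth solenoidal field with the same periods that vanishes on the walls and satisfies $\|U-U_0\|_\infty\le2\varepsilon^3$. A rational flow within $\varepsilon^3$ of $U_0$ exists. To obtain one, approximate $\Theta$ and the Fourier coefficients of $Z^\circ$ in $C^1$ by rational expressions divisible by $y^2(1-y)^2$. The additional force in Proposition 6 is $\delta\Lambda\sigma e_x$.

### 4.2 The equation for the remainder

Let $w$ be any solution, with no restriction on its size. Let $\bar u$ be the $x$-average of $w-(U-U_0)$, and write $v=\bar u_\perp$. We build a streak and a wave that are transported by this actual mean flow:
$$(\partial_t+v\cdot\nabla-\Delta)\xi=\chi(\xi)(\delta\sigma-\Delta\Theta),\qquad\xi(0)=\Theta, \tag{16}$$
$$\mathcal LZ=\mathcal L^\circ Z^\circ,\qquad Z(0)=Z^\circ. \tag{17}$$
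Here $\mathcal L=\partial_t+\bar u\cdot\nabla-\Delta$ and $\mathcal L^\circ=\Lambda\Theta\partial_x-\Delta$ act componentwise, and the wall values are zero. The cutoff $\chi$ equals one for $|\xi|\le R-1$ and zero for $|\xi|\ge R$, and is linear in between.

The coefficients lie in $L^\infty_tL^2\cap L^2_tH^1$ in two space dimensions. So both problems have unique weak solutions, and estimates for them can be justified by smoothing $\bar u$. The maximum principle gives $|\xi|\le R$.

Let $J$ be a cross-plane mollifier at scale $\ell=\varepsilon^{5/4}$. Define
$$\vartheta=\xi-\Theta,\qquad Y=J\big(\zeta(Z-Z^\circ)\big),\qquad W=\mathcal SY,\qquad q=w-U-\Lambda\vartheta e_x-W,$$
and set $\rho=\rho_j(\xi)$ on $D_j$ and $m=\rho\sum B_j$. Then $q(0)=w(0)-U$ and $\bar q_\perp=v$.

Large disturbances may be concentrated anywhere in a wide box, so neither a uniform nor an integral norm is sufficient alone. We use both. Work on a finite interval $(0,t_*)$. A *splitting of size $(\alpha,\beta)$* is a decomposition $q=q_1+q_2$ into solenoidal fields vanishing on the walls, with
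$$\|q_1\|_\infty+\|\nabla q_1\|_{\rm ul}\le\alpha,\qquad\|\nabla q_2\|_2\le\beta,\qquad\delta\|\sigma\|_\infty\le\alpha .$$
Given a splitting, we write $F\lhd N$ if $|F|\le F_1+F_2$ with $\|F_1\|_{\rm ul}\le N\alpha$ and $\|F_2\|_2\le N\beta$.

**Lemma 7.** *There are $\alpha_0,C>0$, depending only on $\Theta$ and the $B_j$, such that the following holds for small $\varepsilon$, uniformly in $L$ and $t_*$. For every splitting with $\alpha\le\alpha_0$,*
$$\partial_tq+q\cdot\nabla q-\Delta q+\nabla p=\delta\operatorname{div}(m\mathsf T)+\operatorname{div}G,\qquad G\lhd C\eta_1, \tag{18}$$
*and $w-U\lhd\varepsilon^{-2}$. Moreover $\vartheta=\vartheta_1+\vartheta_2$, with $\|\vartheta_1\|_{W^{1,\infty}}\le C\alpha$ and $\|\vartheta_2\|_2\le C\beta$. Here $\vartheta_1$ has zero initial and wall values and solves*
$$(\partial_t+v_1\cdot\nabla-\Delta)\vartheta_1=-v_1\cdot\nabla\Theta+\delta\sigma,\qquad v_1=(\bar q_1)_\perp. \tag{19}$$

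The proof is given in Appendix B.

### 4.3 Closing the estimates

Start from the splitting with $q_1=0$, and take $\alpha=C_0\delta$ for a large constant $C_0$ independent of $\delta$. We improve the splitting as follows.

Write $G=G_1+G_2$ according to (18). By (6) and the contraction principle, equation (18) with $G_1$ in place of $G$ has a solution $q_1^{\rm new}$ with zero initial value. Its size is at most $C\delta\|m\|_\infty+C\eta_1\alpha\le\alpha$.

Let $q_2^{\rm new}=q-q_1^{\rm new}$. The field $w-q_2^{\rm new}$ is bounded and solenoidal, lies in $L^2_tH^1$ and vanishes on the walls. Its time derivative is square integrable with values in the dual of the solenoidal $H^1_0$ fields. The weak–strong comparison argument [19] therefore justifies the energy inequality for $q_2^{\rm new}$. For small $\alpha$ it gives
$$\|\nabla q_2^{\rm new}\|_2\le C\|q(0)\|_{L^2}+C\eta_1\beta\le C\|q(0)\|_{L^2}+\beta/2 .$$
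Repeating this step keeps $\alpha$ fixed and reduces $\beta$ to $2C\|q(0)\|_{L^2}$, up to an arbitrarily small excess.

Let $\theta$ be the streak generated in (4) by $m$ and $\sigma$. By (6), each new $q_1$ differs from $\delta$ times the velocity in (4) by $O(\alpha^2+\eta_1\alpha)=O(\delta^2)$ in the supremum norm. By (7) and (19), $\|\vartheta_1-\delta\theta\|_\infty\le C_1\delta^2$. Choose $\delta$ so that $C_1\delta\le\eta'$ and $\delta|\theta|\le\Theta_0$. Letting $t_*\to\infty$, we find
$$E_*:=(|\vartheta/\delta-\theta|-\eta')_+\quad\text{satisfies}\quad\|E_*\|_2\le C\|w(0)-U\|. \tag{20}$$
From here on, constants may depend on $\delta$ and $\varepsilon$, but not on $L$.

On $D_j$ we have $\rho_j(\Theta_0+\delta\theta)=\operatorname{clip}(\theta-\mu\kappa_j)$. So (5) holds with $|e|\le\eta'+E_*$, which proves claim 1 of Proposition 6.

If $w(t)\to U$, then $v(t)\to0$ in $L^2$. The energy estimate for (16) gives $\vartheta(t)\to0$, and $\rho\le|\vartheta|/\delta$. This proves claim 2.

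Now let $\sigma=0$. Wherever $\theta\le\mu\kappa_j/2$, we have $\rho\le E_*$. Under the hypothesis of claim 3, $\rho$ is thus square integrable in space and time. We can then repeat the iteration with $\alpha=0$, placing $\delta m\mathsf T$ in $G_2$. This gives
$$\|w-U\|_2\le C\big(\|w(0)-U\|+\|\rho\|_2\big). \tag{21}$$
The ordinary energy inequality gives $\|w(t)-U\|\le e^{C(t-t')}\|w(t')-U\|$ for $t'=0$ and for almost every $t'<t$. Together with (21), this proves claim 3.

It remains to prove local stability. As long as $\theta\le\mu\kappa_j/2$ on the discs, (6), (7) and (20) give
$$\|\theta\|_\infty\le C\|\rho\|_{\rm ul}\le C\|\rho\|_2^{1/4}\le C\|w(0)-U\|^{1/4}.$$
If the initial perturbation is small, the condition on $\theta$ therefore persists by continuity. Then (21) yields $\|w-U\|_2\le C\|w(0)-U\|$, and the energy inequality yields $\|w(t)-U\|\le C\|w(0)-U\|$. Restarting at almost every time gives $t\|w(t)-U\|^2\le C\|w(0)-U\|^2$. Exponential decay follows by iteration. ∎

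## 5. Proof of the Main Result

Given a rule, apply Lemma 4, Lemma 5 and Proposition 6 in turn, decreasing $\eta'$ if necessary. Property 1 of Theorem 1 and the statement about nearby fields are part of Proposition 6.

Suppose that the rule is mortal on $L$ sites, and let $w$ be any solution of (1). Proposition 6 and Lemma 5 produce a function $b$ that is eventually an $\eta$-solution with $I=0$. By Lemma 4 it is quiet. So $\theta\le\mu\kappa_j/2$ on the discs for large $t$, and $w(t)\to U$.

Suppose that the rule is not mortal on $L$ sites. Take the input supplied by Lemma 4, and let $w$ start from $U$ under the corresponding temporary force. Then $|e|\le\eta'$, so $b$ is an $\eta$-solution with $b(0)=0$. It does not tend to zero. Hence $\rho$ does not tend to zero, and $w$ does not tend to $U$. Restarted at almost any time after the temporary force has ended, $w$ is a solution of (1). So $U$ is not globally stable in $\Omega_L$.

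Finally, the construction is effective. We fix computable cutoffs and bumps. Four objects were obtained from density statements: the sums in Lemma 4, the streak $\Theta_{\rm far}$, the polynomials $P_j$, and the rational field $U$. Each can be found by searching a countable dense family of computable candidates until the required strict inequality is verified. For $\Theta_{\rm far}$, this requires the solution of linear constant-coefficient problems in a strip, with the exponential tail bounds of Appendix A. For $P_j$, only a computable bounded interval needs to be checked.

Every other parameter is chosen small or large relative to constants in the estimates. These constants are explicit in terms of earlier choices and finitely many absolute constants, such as those in (6) and (7). Rational bounds for the absolute constants can be built into the algorithm. This proves Theorem 1. ∎

## 6. Conclusions

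For steadily forced flow between no-slip walls, with periodic pressure, global stability at all spanwise periods is undecidable. The difficulty does not come from marginal linear stability, from sensitivity to the data, or from the possible loss of regularity of solutions. It comes from finite-amplitude motions that may first exist in a box wider than any computable estimate. Verifying stability in boxes up to such an estimate, by SOS methods or otherwise, cannot settle the question in general.

The construction uses a designed body force and a short streamwise period that depends on the rule. It also uses the freedom of the spanwise flow rate. We have not treated a prescribed flow rate or two-dimensional flows, and we have not studied the dependence on the Reynolds number. A particular flow, such as plane Couette flow, may well have a certificate that covers all widths. The result shows that no single procedure finds one for every stable flow.

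## References

[1] J. Serrin, On the stability of viscous fluid motions, *Arch. Rational Mech. Anal.* 3 (1959).

[2] D. D. Joseph, *Stability of Fluid Motions I*, Springer, 1976.

[3] P. J. Goulart and S. Chernyshenko, Global stability analysis of fluid flows using sum-of-squares, *Physica D* 241 (2012); arXiv:1101.1043.

[4] F. Fuentes, D. Goluskin and S. Chernyshenko, Global stability of fluid flows despite transient growth of energy, *Phys. Rev. Lett.* 128 (2022).

[5] V. Iligaray, D. Aballay and F. Fuentes, Improved global stability bounds for two-dimensional plane Poiseuille flow, arXiv:2604.23915.

[6] D. Darrow, E. Carlson and D. Goluskin, Quartic Lyapunov functions for global fluid stability, arXiv:2606.18232.

[7] J. Mazoyer and I. Rapaport, Global fixed point attractors of circular cellular automata and periodic tilings of the plane: undecidability results, *Discrete Math.* 199 (1999).

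[8] J. Kari, The nilpotency problem of one-dimensional cellular automata, *SIAM J. Comput.* 21 (1992).

[9] R. Cardona, E. Miranda, D. Peralta-Salas and F. Presas, Constructing Turing complete Euler flows in dimension 3, *Proc. Natl. Acad. Sci.* 118 (2021).

[10] S. Dyhr, Á. González-Prieto, E. Miranda and D. Peralta-Salas, Turing complete Navier–Stokes steady states via cosymplectic geometry, arXiv:2507.07696.

[11] OpenAI, *Universal computation with eventually stationary Navier–Stokes forcing*, and *Velocity-field detection of computation in forced Navier–Stokes flows*, preprints, 2026.

[12] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

[13] T. Cubitt, D. Pérez-García and M. Wolf, Undecidability of the spectral gap, *Nature* 528 (2015).

[14] U. Frisch, Z. S. She and P. L. Sulem, Large-scale flow driven by the anisotropic kinetic alpha effect, *Physica D* 28 (1987).

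[15] F. Waleffe, On a self-sustaining process in shear flows, *Phys. Fluids* 9 (1997).

[16] S. Vakulenko, Strange attractors for Oberbeck–Boussinesq model, *J. Dynam. Differential Equations* 33 (2021).

[17] K. Funahashi and Y. Nakamura, Approximation of dynamical systems by continuous time recurrent neural networks, *Neural Networks* 6 (1993).

[18] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988, Chapter VI.

[19] J. Serrin, The initial value problem for the Navier–Stokes equations, in *Nonlinear Problems*, University of Wisconsin Press, 1963.

[20] H. Abels, Boundedness of imaginary powers of the Stokes operator in an infinite layer, *J. Evol. Equ.* 2 (2002).

[21] H. Abels and M. Wiegner, Resolvent estimates for the Stokes operator on an infinite layer, *Differential Integral Equations* 18 (2005).

[22] K. de Leeuw, On $L_p$ multipliers, *Ann. of Math.* 81 (1965).

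[23] S. Zelik, Spatially nondecaying solutions of the 2D Navier–Stokes equation in a strip, *Glasgow Math. J.* 49 (2007).

## Appendix A. Linear estimates uniform in the width

Estimate (7) follows from local $W^{2,1}_8$ estimates, Sobolev embedding, and the exponential decay of the Dirichlet heat kernel of the strip. We prove (6).

For $1<r<\infty$, the Stokes operator $\mathcal A$ in $L^r$ of an infinite layer is invertible, generates an analytic semigroup, and has bounded imaginary powers [20, 21]. It therefore has maximal regularity, and $\nabla\mathcal A^{-1/2}$ is bounded. By duality $\mathcal A^{-1/2}\mathbb P\operatorname{div}$ is bounded, where $\mathbb P$ is the Helmholtz projection. So $G\mapsto(q,\nabla q)$ is bounded on $L^r$ in space and time.

These operators and the semigroup are Fourier multipliers in $(x,z)$, with symbols continuous away from the origin. By de Leeuw's transference argument [22], their bounds also hold in the duct $(\mathbb R/2\pi\mathbb Z)\times(0,1)\times\mathbb R$. Solutions there have zero spanwise flux. Since $\frac12+\frac3{16}+\frac18<1$, semigroup smoothing and Sobolev embedding also bound a space-time Hölder norm of $q$ by $\|G\|_{L^8}$.

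To localize, we use corrected weighted test fields, in the spirit of [23]. Let $\varphi(z)>0$ be bounded, with $|\varphi_z|+|\varphi_{zz}|\le\gamma\varphi$. Denote the spanwise component of $q$ by $q^z$, and set
$$\mathcal Bq=e_x\,\partial_x^{-1}(q^z)'+e_y\int_0^y\overline{q^z}\,dy .$$
This field vanishes on the walls because the flux is zero. The operator $\mathcal B$ is bounded on the weighted $L^2$ and $H^1$ spaces, and $\varphi q-\varphi_z\mathcal Bq$ is solenoidal.

Test $sq-\Delta q+\nabla p=\operatorname{div}G$ against this solenoidal field, for complex $s$ with $\operatorname{Re}s\ge-1$. The terms containing derivatives of $\varphi$ are $O(\gamma)$ relative to the others. For small $\gamma$, the Poincaré inequality gives
$$\int\varphi\,\big((1+|s|)|q|^2+|\nabla q|^2\big)\le C\int\varphi\,|G|^2 .$$
The case $s=0$, with elliptic regularity, gives the decay of $V_l$ used in Section 3.2.

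Now apply Plancherel's theorem on the line $\operatorname{Re}s=-1$. Data supported in one unit box produce a response in a second box whose $L^2$ norm decays exponentially with the distance in $(t,z)$. Interpolation with the $L^{16}$ bound gives the same decay from $L^8$ to $L^8$. Interpolation with the Hölder bound gives it for $\sup|q|$. Summing over boxes proves (6), with fading memory, for the solution of zero flux.

If $G$ is periodic in $z$, so is this solution. Making the pressure periodic changes only the $(x,z)$-average of $q^z$. That average then solves a one-dimensional heat equation forced by the corresponding average of $\operatorname{div}G$, and obeys the same bounds.

## Appendix B. Bounding the uncertain terms

We prove Lemma 7. We write $\varepsilon^a_*$ for $\varepsilon^a$ times a factor bounded by a power of $|\log\varepsilon|$, and $1_*$ when $a=0$. This factor may depend on $\delta$ and $\eta_1$. Subscripts $x$ denote streamwise components.

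The relation $\lhd$ is preserved, up to the obvious factors, by sums, bounded multipliers and averages of translates. The operator $\partial_x^{-1}$ gains a factor $C\varepsilon$. Also $(1-J)F\lhd C\ell N$ if $\nabla_\perp F\lhd N$. By the Poincaré inequality, $q\lhd C$ and $q'\lhd C\varepsilon$.

### Part I. The streak

For small $\alpha_0$, applying (7) to (19) gives $\|\vartheta_1\|_{W^{1,\infty}}+\|\nabla^2\vartheta_1\|_{\rm ul}\le C\alpha\le1$. With $v_2=v-v_1$, the remainder satisfies
$$(\partial_t+v\cdot\nabla-\Delta)\vartheta_2=-v_2\cdot\nabla(\Theta+\vartheta_1)+(\chi(\xi)-1)(\delta\sigma-\Delta\Theta).$$
The last term is at most $C|\vartheta_2|/R$, so the energy estimate gives $\|\nabla\vartheta_2\|_2\le C\beta$.

Next test with $-\Delta\vartheta_2$. After integration by parts, the term containing $v_2$ on the left is at most
$$\|\nabla v_2\|_{L^2}\|\nabla\vartheta_2\|_{L^4}^2\le C\|\nabla v_2\|_{L^2}\|\vartheta_2\|_\infty\|\Delta\vartheta_2\|_{L^2}.$$
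Since $|\vartheta_2|\le2R$, we obtain
$$\vartheta,\ \nabla\vartheta\lhd C,\qquad\nabla^2\vartheta,\ |\nabla\vartheta|^2\lhd1_*. \tag{22}$$

We also need an exponential bound. Let $R_0=\|\Theta\|_\infty+2$. The set $\mathcal E=\{|\xi|>R_0\}$ has measure at most $\|\vartheta_2\|_2^2$. Test (16) with the odd primitive of $e^{2\lambda|\xi|}\mathbf 1_{|\xi|>R_0}$. The source is at most $1/\lambda$, so $\Xi=(e^{\lambda|\xi|}-e^{\lambda R_0})_+$ satisfies
$$\pi^2\|\Xi\|_2^2\le\|\nabla\Xi\|_2^2\le\|\Xi\|_2^2+e^{2\lambda R_0}|\mathcal E| .$$
Hence $\|e^{\lambda|\xi|}\mathbf 1_{\mathcal E}\|_2\le C\beta$. Because $e^{-\lambda R}$ is smaller than any power of $\varepsilon$,
$$\vartheta\,e^{\lambda|\xi|/2}\lhd C,\qquad\Lambda(1-\chi(\xi))\lhd\varepsilon. \tag{23}$$
The first bound is the one that matches the weight in (13).

### Part II. The wave

Each streamwise Fourier mode of (17) is a scalar problem with real drift $v$, an imaginary potential, and damping at least $\varepsilon^{-2}$. By Kato's inequality, its solution operator has norm at most $\varepsilon^2$ on both $L^\infty$ and $L^2$. In particular $\|Z\|_\infty\le1_*$.

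Let $E=Z-\mathcal W(\xi)$. Since $\bar u=\Lambda\xi e_x+\bar q$, the first property of $\mathcal W$ gives
$$\mathcal LE=-\bar q_x\,\partial_x\mathcal W(\xi)-(\partial_t+v\cdot\nabla-\Delta_\perp)\mathcal W(\xi)-\Delta_\perp\mathcal W(\Theta).$$
By the chain rule and (16), the right side is bounded by
$$\varepsilon^{-1}_*|\bar q_x|+1_*\big(|v|+|\vartheta|+|\nabla\vartheta|+|\nabla\vartheta|^2+\delta|\sigma|\big).$$
Each term here splits into an $L^\infty$ part of order $\alpha$ and an $L^2$ part of order $\beta$. Therefore $E\lhd\varepsilon_*$.

Put $X=Z-Z^\circ$ and $Y_0=\mathcal W(\xi)-\mathcal W(\Theta)$. Then $X\lhd1_*$ and $\nabla_\perp Y_0\lhd1_*$. From $Y=JY_0+J(\zeta E)$ we obtain
$$Y-Y_0\lhd\varepsilon_*,\qquad W_x\lhd\varepsilon_*^{3/4},\qquad\|Y\|_\infty\le1_*,\qquad\|W_x\|_\infty\le\varepsilon_*^{-1/4}. \tag{24}$$
In particular $w-U=\Lambda\vartheta e_x+W+q\lhd\varepsilon_*^{-1}$.

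### Part III. The residual

Write $W^\circ=\mathcal SZ^\circ$, $\hat W=W^\circ+W$ and $\hat Y=Z^\circ+Y$. Let $a\odot b=a\otimes b+b\otimes a$. Substitution in (1) shows that $\partial_tq+q\cdot\nabla q-\Delta q+\nabla p=-\sum_{i=1}^5T_i$, where
$$\begin{aligned}
T_1&=\Lambda(\chi(\xi)-1)(\delta\sigma-\Delta\Theta)e_x,\\
T_2&=\operatorname{div}\big[(U-U_0)\odot(w-U)\big],\\
T_3&=\operatorname{div}\big[(\Lambda\xi e_x+\hat W)\odot q'\big],\\
T_4&=\mathcal L\hat W+\hat W\cdot\nabla\bar u-\mathcal L^\circ W^\circ-\Lambda(W^\circ\cdot\nabla\Theta)e_x,\\
T_5&=\operatorname{div}\big[\hat W\otimes\hat W-W^\circ\otimes W^\circ\big].
\end{aligned}$$
Call a term *negligible* if, up to a gradient, it equals $\operatorname{div}G$ with $G\lhd o(1)$ as $\varepsilon\to0$.

The terms $T_1$ and $T_2$ are negligible by (23) and (24). So is $T_3$, because $q'\lhd C\varepsilon$ and $\varepsilon\Lambda R=|\log\varepsilon|^{-2}$.

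**The term $T_4$.** Commuting $\mathcal L$ with $\mathcal S$ gives
$$\mathcal L\mathcal S\hat Y=\mathcal S\mathcal L\hat Y+e_x\,\partial_x^{-1}\operatorname{div}(\hat Y\cdot\nabla\bar u).$$
Hence
$$T_4=\mathcal S(\mathcal L\hat Y-\mathcal L^\circ Z^\circ)+\big[\hat Y\cdot\nabla\bar q+e_x\operatorname{div}\partial_x^{-1}(\hat Y\cdot\nabla\bar q)\big]+2\Lambda(\hat Y\cdot\nabla\xi-Z^\circ\cdot\nabla\Theta)e_x. \tag{25}$$
If $\bar F=0$, then $F$ is the divergence of a tensor made from $\partial_x^{-1}F$. The same is true of $\mathcal SF$ for a cross-plane field $F$. So the middle term of (25) is negligible.

For the first term, put $\hat u=\Lambda\vartheta e_x+\bar q$. Then $\mathcal LX=-\hat u\cdot\nabla Z^\circ$, and
$$\mathcal L\hat Y-\mathcal L^\circ Z^\circ=(1-J)(\hat u\cdot\nabla Z^\circ)+[\bar u\cdot\nabla,J](\zeta X)+J[\mathcal L,\zeta]X .$$
We estimate the three pieces in turn.

- We have $\nabla_\perp(\hat u\cdot\nabla Z^\circ)\lhd\varepsilon_*^{-2}$, so the first piece is $\lhd\varepsilon_*^{-3/4}$.
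- The commutator with $\bar u_x\partial_x$ averages $\zeta\partial_xX$ against increments of $\bar u_x=\Lambda\Theta+\hat u_x$ over distance $\ell$. For $\Lambda\Theta$ we use $X\lhd1_*$, and for $\hat u_x$ we use $\|X\|_\infty\le1_*$. Both parts are $\lhd\ell\varepsilon_*^{-2}=\varepsilon_*^{-3/4}$. The commutator with $v\cdot\nabla$ averages $\zeta X$ against $\nabla J$ times increments of $v$, and is $\lhd1_*$.
- We have $[\mathcal L,\zeta]X=(v\cdot\nabla\zeta)X-2\partial_y(X\partial_y\zeta)+X\partial_y^2\zeta$, and $X=E$ wherever $\zeta$ varies. So the third piece is $\lhd\varepsilon_*^{-1/4}$.

The gain of $\varepsilon$ from $\partial_x^{-1}$ now makes the first term of (25) negligible.

For the last term of (25), write the bracket as $\Pi+(Y-Y_0)\cdot\nabla\xi$, where $\Pi=\mathcal W(\xi)\cdot\nabla\xi-\mathcal W(\Theta)\cdot\nabla\Theta$. By (22), $\nabla_\perp\Pi\lhd1_*$. The identity
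$$\Pi e_x=\nabla\partial_x^{-1}\Pi-\partial_x\big(\partial_x^{-2}\nabla_\perp\Pi\big)$$
gains a factor $\varepsilon^2$, so $2\Lambda\Pi e_x$ is negligible. Also
$$|Y-Y_0||\nabla\xi|\le C|Y-Y_0|+\varepsilon^{-1/2}|Y-Y_0|^2+\varepsilon^{1/2}|\nabla\vartheta|^2\lhd\varepsilon_*^{1/2}.$$
Since $\Lambda\partial_x^{-1}$ is uniformly bounded, this part is negligible too.

**The term $T_5$.** By (24), and because $|W^\circ_x|\le\varepsilon_*$, the entries with a streamwise index are $\lhd\varepsilon_*^{1/2}$. Up to a term $\lhd\varepsilon_*$, the cross-plane block equals
$$\mathsf R=\mathcal W(\xi)\otimes\mathcal W(\xi)-\mathcal W(\Theta)\otimes\mathcal W(\Theta).$$
We have $\nabla_\perp\mathsf R\lhd1_*$, so $\operatorname{div}\mathsf R'=\partial_x(\partial_x^{-1}\operatorname{div}\mathsf R')$ is negligible.

Finally, $P_j(\Theta_0)=0$. By (14) and (15), up to a multiple of $\mathrm{Id}_\perp$,
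$$\bar{\mathsf R}=-\sum_jB_jP_j(\xi)\big(1+O(h^2R^2)\big)\mathsf T .$$
By (13) and (23), $B_j\,(P_j(\xi)-\delta\rho_j(\xi))\lhd C\eta_1$. Since $\delta\rho_j(\xi)\le|\vartheta|$ on $D_j$, we also have $B_jP_j(\xi)\lhd C$, and $hR\to0$. Thus, up to a gradient and negligible terms, $-T_5=\delta\operatorname{div}(m\mathsf T)+\operatorname{div}G$ with $G\lhd C\eta_1$. Taking $\varepsilon$ small enough to absorb the negligible terms proves (18). ∎
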